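# Drift and pinning of bump states in finite networks of quadratic integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a bump of activity moves in a finite, noiseless ring network of $N$ quadratic integrate-and-fire (QIF) neurons. The neurons interact by instantaneous pulses through an even analytic kernel. Their uniform positions and Lorentzian input currents are drawn independently, and the network starts on a linearly stable bump of its exact neural field model. That model predicts that the bump never moves. We prove that, with probability tending to one and up to time $N^{0.502}$, the bump keeps its shape and climbs the gradient of the sum of the cubed firing rates of the neurons, with an explicit friction coefficient. The motion takes place on the time scale $\sqrt{N/\log N}$, where it converges to a gradient flow in an explicit Gaussian landscape. The bump then stays pinned in one well for the rest of the time interval. If the kernel has no Fourier modes above $K_0$, the limiting landscape has at most $K_0$ wells, so the continuum of stored positions collapses to at most $K_0$ of them.

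## I. Introduction

Localized states of neural fields, or bumps, are a standard model of how cortex holds an angle in working memory [1,2]. On a ring with distance-dependent coupling, bumps come in a continuous family, and the position of the bump is the stored value.

For QIF neurons with Lorentzian heterogeneity, the Ott-Antonsen theory [3] yields a neural field model (QIF-NFM) that is exact for infinitely many neurons [4–6]. Esnaola-Acebes, Roxin, Avitabile and Montbrió [6] used it to explain the damped oscillations that spike synchrony produces in ring networks, and they computed stable bumps numerically; see also [7]. However, a finite sample of heterogeneous neurons is not rotationally symmetric. It lacks the very property that makes a bump a memory, and the field model does not say what happens to the stored position.

Simulations and formal perturbation theory show that heterogeneity makes bumps drift toward a few preferred locations [8–11]. The closest rigorous results concern stochastic units. Agathe-Nerine [12] proved that bumps in a ring of Hawkes processes diffuse on the time scale $N$. Luçon and Poquet [13] proved that quenched disorder makes the synchronized state of the noisy Kuramoto model rotate on the time scale $\sqrt N$. Both proofs use independent noise, which erases the past of each unit.

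A deterministic spiking network has no such mechanism. Its fluctuations have been described formally as shot noise [14], but they are made by neurons that remember their phases and react to each other's spikes. The force on the bump is only of order $N^{-1/2}$, up to a logarithm. One must therefore exclude that correlations built up over $\sqrt N$ time units exert a comparable force. The usual Gronwall argument for mean-field limits stops at times of order $\log N$.

Here we derive the equation of motion of the bump from the spiking dynamics. We treat even analytic kernels, independently sampled neurons and linearly stable bumps, for times up to $N^{0.502}$. This covers the whole drift and a longer period of pinning. In particular, $\sqrt{N/\log N}$ is exactly the time scale on which the QIF-NFM ceases to predict the position of the bump. To our knowledge, no such law has been proved before for a deterministic spiking network.

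## II. Bump states in finite ring networks of QIF neurons

We consider the effective network of [6], in which excitation and inhibition are combined into one signed kernel
$$J(\phi)=J_0+2\sum_{K\ge1}J_K\cos K\phi .$$
We assume that $J$ is real analytic, and measure time in units of the membrane time constant. The voltages obey
$$dv_j=(v_j^2+\eta_j)\,dt+\frac1N\sum_{k=1}^N J(\phi_j-\phi_k)\,dn_k(t),\tag{1}$$
where $n_k(t)$ counts the spikes of neuron $k$ in $(0,t]$. A neuron spikes when its voltage reaches $+\infty$, and continues from $-\infty$. A pulse has no effect on a neuron at infinity.

Let $g$ be the Lorentzian density with center $\bar\eta$ and half-width $\Delta>0$. Write $\langle\cdot\rangle$ for the average over the ring, and $(J*R)(\phi)=\langle J(\phi-\cdot)R\rangle$. The QIF-NFM for the firing rate $R$ and mean voltage $V$ is [6]
$$\dot R=\frac\Delta\pi+2RV,\qquad \dot V=V^2+\bar\eta-\pi^2R^2+J*R.\tag{2}$$

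A neuron with constant total current $b$ fires at rate $\nu(b)=\sqrt{\max(b,0)}/\pi$. The stationary states of (2) with positive rate satisfy [5,6]
$$I_*=J*R_*,\qquad R_*=\Phi(\bar\eta+I_*)=\int g(\eta)\,\nu(\eta+I_*)\,d\eta,\qquad V_*=-\frac{\Delta}{2\pi R_*},\tag{3}$$
where $\Phi(x)=\operatorname{Re}\sqrt{x+i\Delta}/\pi$. They are analytic in $\phi$. We call a nonconstant stationary state a *bump*, and assume that it is linearly stable:

**(S)** The linearization of (2) at the bump, acting on pairs of continuous functions, has $0$ as an algebraically simple eigenvalue. The rest of its spectrum lies in a half-plane $\operatorname{Re}\lambda\le-\mu<0$.

The zero eigenvalue comes from rotations. Section III C gives bumps that satisfy (S).

The triples $\xi_j=(\phi_j,\eta_j,v_j(0))$ are independent and identically distributed. The position is uniform on the ring, and the current is independent of it with density $g$. Given both, the initial voltage is Lorentzian with center $V_*(\phi_j-\psi_0)$ and half-width $\pi R_*(\phi_j-\psi_0)$. The corresponding solution of (2) is the bump placed at $\psi_0$, for all time. After this initial draw there is no further randomness.

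## III. Equation of motion for the bump position

### A. Effective energy landscape

Define
$$U_N(\psi)=-\frac{2\pi^2}{3N}\sum_{j=1}^N\nu\big(\eta_j+I_*(\phi_j-\psi)\big)^3,\qquad 
\gamma=\frac\Delta\pi\Big\langle\Big(\frac{R_*'}{R_*}\Big)^2\Big\rangle>0.\tag{4}$$
The $j$th summand is the cube of the rate at which neuron $j$ would fire if the bump were held at $\psi$. The landscape $U_N$ depends neither on $\psi_0$ nor on the initial voltages.

**Theorem 1.** *Consider the network of Sec. II and assume (S). Fix a real analytic function $a$ on the ring, and let $T_N=N^{0.502}$. With probability tending to one as $N\to\infty$, there is a continuous real path $\psi_N$ with $\psi_N(0)=\psi_0$ such that, for all $t\le T_N$ and all $\phi$,*
$$\Big|\frac1N\sum_j a(\phi-\phi_j)\,[n_j(t+1)-n_j(t)]-(a*R_*)(\phi-\psi_N(t))\Big|\le N^{-1/5},\tag{5}$$
$$\Big|\psi_N(t)-\psi_0+\frac1\gamma\int_0^tU_N'(\psi_N(s))\,ds\Big|\le N^{-0.002}.\tag{6}$$

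Equation (5) says that the measured spike counts have the profile of the bump, placed at $\psi_N(t)$. Equation (6) is the main result. It is the integrated form of
$$\gamma\,\dot\psi=-U_N'(\psi),$$
with an error that vanishes uniformly over the whole interval.

The proof occupies Appendices A–D. We regard the spikes of the network as an input to an infinite population, a device also used in [14]. We then bound the sampling error for all possible inputs at once, so that no independence between the neurons and their input is needed.

At time $\sqrt N$ this gives fluctuations of at most about $N^{-1/4}$. Their square is as large as the force to be computed, so the bound is insufficient. Two further arguments close the gap. First, the spread of firing frequencies prevents fluctuations of this size from persisting in time. Second, over long blocks of time a neuron's phase affects its spike count by at most one.

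### B. Gaussian limit of the landscape. Pinning

Let $\hat R_K=\langle R_*e^{-iK\phi}\rangle$, and let $a_K,b_K$ be independent standard Gaussian variables. Define
$$\tau_N=\sqrt{\frac N{\log N}},\qquad W(\psi)=\sqrt{\frac{2\Delta}{\pi^3}}\sum_{K\ge1}|J_K\hat R_K|\,(a_K\cos K\psi+b_K\sin K\psi).\tag{7}$$
Let $\Psi(s)$ solve
$$\gamma\,\frac{d\Psi}{ds}=-W'(\Psi),\qquad\Psi(0)=\psi_0.\tag{8}$$

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold.*

*(i) Drift. The pair $(\tau_NU_N',\ \psi_N(\tau_N\,\cdot))$ converges in law to $(W',\Psi)$, uniformly on the ring and on bounded time intervals.*

*(ii) Pinning. Almost surely $\Psi$ is not constant, and it converges to a nondegenerate local minimum $\Psi_\infty$ of $W$. If $t_N\le T_N$ and $t_N/\tau_N\to\infty$, then $\psi_N(t_N)$ converges in law to $\Psi_\infty$, jointly with (i), and*
$$\sup_{t_N\le t\le T_N}|\psi_N(t)-\psi_N(t_N)|\to0\quad\text{in probability}.$$

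The proof is in Appendix E. The logarithm in $\tau_N$ comes from the Lorentzian tail, which makes the variance of the firing rates diverge logarithmically. To leading order, the landscape is thus built by rare, fast neurons.

### C. Kernels with finitely many Fourier modes

If $J_K=0$ for $K>K_0$, then $W$ is a trigonometric polynomial of degree at most $K_0$. It has at most $K_0$ minima, and these are the only positions that survive the drift. The kernel used in [6] has $K_0=3$. For it, (S) is supported by the numerical spectrum in Fig. 5 of that paper. For the cosine kernel, (S) can be proved (Appendix F).

**Proposition 3.** *Let $J=2J_1\cos\phi$, with any $\bar\eta$ and $\Delta>0$. For all but countably many $J_1$ above the Turing threshold $1/\Phi'(\bar\eta)$, there is a bump satisfying (S).*

For these bumps $W$ has a single minimum, uniformly distributed on the ring. By Theorem 2, the limiting law of the pinned position is uniform whatever $\psi_0$ was. The bump survives, but the stored angle is completely lost.

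## IV. Conclusions

Under the assumptions of Sec. II, a stable bump in a finite QIF network moves as an overdamped particle in the landscape (4), and finite-size spiking fluctuations do not contribute at leading order. In [6], the coefficients $J_K$ determine the frequencies of the synchrony-induced modes. Here the same coefficients determine the spectrum of the landscape and limit the number of positions that the network retains.

The result has three limitations. The exponent $0.502$ is not optimized, and we prove nothing about pinning after $T_N$. The terms of $U_N$ that vanish in the Gaussian limit are smaller only by a factor $\sqrt{\log N}$, so (4) should be preferred to (7) at moderate sizes. Finally, the simulations of [6] place the same deterministic quantiles of $g$ at each of a set of sites. That arrangement is not covered by our theorems.

## Appendix A: Response of QIF neurons to a prescribed input

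Throughout, $N$ is large and constants $C$ depend only on $\bar\eta,\Delta,J,a$ and the bump. Both $x\lesssim y$ and $x=\tilde O(y)$ mean $|x|\le C(\log N)^Cy$. The supremum norm on the ring is $\|\cdot\|$.

Let $\mathcal H$ be the space of bounded holomorphic $2\pi$-periodic functions on $|\operatorname{Im}\phi|<\rho$ that are real on the real axis, with supremum norm $\|\cdot\|_\rho$. We fix $\rho$ so that $J,a,I_*,I_*',I_*''\in\mathcal H$.

We write $P$ for expectation over $\xi=(\phi,\eta,v_0)$, distributed as $\xi_j$, and $\|\cdot\|_2$ for the $L^2(P)$ norm. The average over the $N$ neurons is $P_N$, and
$$\mathbb D=P_N-P.$$

### Spike counts

An *input* is a sum of kicks, $A(\phi,t)=N^{-1}\sum_{0<t_i\le t}J(\phi-x_i)$. It is *admissible* if each interval $(t,t+1]$ contains at most $BN$ kicks, where $B$ is fixed below.

A test neuron $\xi$ obeys $dv=(v^2+\eta)dt+dA(\phi,t)$, and $n^A(t)$ denotes its spike count as a function of $\xi$. If $A$ is the input produced by the network, then $n_j(t)$ is the value of $n^A(t)$ at $\xi_j$. When $P$ is applied to such a function, the input is held fixed.

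For $\kappa>0$, put $v=\kappa\tan\theta$, with $\theta$ lifted to the real line and $|\theta(0)|<\pi/2$. Between kicks,
$$\dot\theta=\kappa\sin^2\theta+(\eta/\kappa)\cos^2\theta.\tag{A1}$$
A kick of size $\alpha$ moves $\theta$ by at most $|\alpha|/\kappa$ and fixes $\pi/2+\pi\mathbb Z$. Hence $n^A(t)=\lfloor\theta(t)/\pi+1/2\rfloor$.

The flow is increasing in $\theta$ and $\eta$, and commutes with $\theta\mapsto\theta+\pi$. So two neurons with the same $\phi$, $\eta$ and input have spike counts, over any interval, that differ by at most one.

Suppose that the kicks in an interval of length at most one have total absolute size at most $D$. Taking $\kappa^2=1+\max(\eta,0)+D$ shows that a neuron fires at most $1+2\kappa/\pi$ times there. If the network fires $Nx$ spikes in that interval, we can take $D=\|J\|x$, so
$$x\le C(1+P_N\nu(\eta)+\sqrt x).$$
Spike times therefore cannot accumulate, and (1) is well posed. We work on the event $P_N\nu(\eta)\le P\nu(\eta)+1$, whose probability tends to one. On it, the input of the network is admissible for a constant $B$.

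For $\eta\ge1$ take $\kappa=\sqrt\eta$ in (A1), and for $\eta<1$ use the preceding bound. For every admissible input and every $\xi$, this gives
$$|n^A(t+s)-n^A(t)-s\,\nu(\eta)|\le C,\qquad0\le s\le1.\tag{A2}$$

### Mean spike count

The next lemma is an integrated form of the Lorentzian reduction [5]. Its proof uses the Herglotz property of the rotation number, as in [15].

**Lemma A.** *For an admissible input $A$, let $z=V+i\pi R$ solve*
$$dz=(z^2+\bar\eta+i\Delta)\,dt+dA(\phi,t),\qquad z(0)=z_0=(V_*+i\pi R_*)(\phi-\psi_0).$$
*The solution is global, $R>0$, and the expectation of $n^A(t)$ given $\phi$ is $\int_0^tR\,ds$.*

*Proof.* Let $\ddot u+\eta u=0$ between kicks, with $\dot u\mapsto\dot u-\alpha u$ at a kick of size $\alpha$. Then $-\dot u/u$ solves the neuron equation. Take $u(0)=1$, $\dot u(0)=-z_0$ and $\operatorname{Im}\eta\ge0$. We have
$$-\operatorname{Im}(\bar u\dot u)=\operatorname{Im}z_0+\operatorname{Im}\eta\int_0^t|u|^2\,ds>0.$$
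So $u$ never vanishes, and $z_\eta=-\dot u/u$ has positive imaginary part. The function $Z(\eta)=\int_0^tz_\eta\,ds=-\log u(t)$ maps the upper half-plane holomorphically into itself, and is continuous up to the real axis.

For real $\eta$, let $u_1,u_2$ be the solutions with initial data $(1,0)$ and $(0,1)$. A neuron with initial voltage $v_0$ spikes when $u_1/u_2=v_0$. This ratio has derivative $-u_2^{-2}$. The expected count over $v_0$ is the Lorentzian measure that it sweeps out, with multiplicity:
$$\frac1\pi\int_0^t\frac{\operatorname{Im}z_0}{|u_1-z_0u_2|^2}\,ds=\frac1\pi\operatorname{Im}Z(\eta).$$

The Herglotz representation gives $\operatorname{Im}Z(\bar\eta+i\Delta)=\int g\operatorname{Im}Z\,d\eta+m_0\Delta$. Here $m_0\ge0$ is the limit of $Z(\eta)/\eta$ along any ray in the upper half-plane. If $m_0>0$, then $\log|u(t)|$ grows linearly in $|\eta|$ on the ray $\arg\eta=3\pi/4$. But the linear equation gives $\log|u(t)|\le O(\sqrt{|\eta|})$ for fixed $t$ and $A$. Hence $m_0=0$. ∎

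## Appendix B: Sampling errors

Put $\nu_\psi(\xi)=\nu(\eta+I_*(\phi-\psi))$.

### Errors that depend on the input

For $1\le H\le N^{2/3}$, let $\mathcal F_H$ consist of all sums of at most $H$ terms of the forms
$$c(\phi)\,n^A(t),\qquad c(\phi)\,n^{A^\circ}(t),\qquad c(\phi)\,\nu_\psi,\qquad c(\phi)\,\nu(\eta).$$
The admissible inputs $A,A^\circ$ are arbitrary, but common to all terms of a sum. The time $t\le H$, the angle $\psi$ and the coefficient $c\in\mathcal H$, with $\|c\|_\rho\le N$, may vary from term to term. Set
$$\varepsilon_H=\big(H\log^3N/N\big)^{1/2}.$$

**Lemma B1.** *Fix a sequence $H=H_N$ in this range. With probability tending to one, for all $M\in[1,N]$ and all $f\in\mathcal F_H$ with $\sup|f|\le M$,*
$$|\mathbb Df|\le C\big(\varepsilon_H\sqrt{M\|f\|_2}+M\varepsilon_H^{4/3}\big).\tag{B1}$$

We use the bracketing method for empirical processes [16]. The brackets come from shifting $\eta$, in the spirit of Wegner's estimate [17].

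*Proof. Step 1: types of time steps.* Fix a power of two $\kappa\in[1,N]$ and consider $|\eta|\le\kappa^2$. Put $\hat\eta=\eta/\kappa^2$ and $\delta=N^{-20}$, and cut time into steps of length $1/\kappa$.

Over a step, or part of one, the vector $(u,-\dot u/\kappa)$ is multiplied by a matrix $G(\phi,\hat\eta)$ of determinant one. For all admissible inputs, $G$ is holomorphic and bounded by $C$ on $|\operatorname{Im}\phi|<\rho$, $|\hat\eta|<4$. Thus $O(\log^2N)$ Fourier–Taylor coefficients, rounded to precision $\delta^2$, determine $G$ within $\delta$ for real $\phi$ and $|\hat\eta|\le2$.

Let $F(\theta;\phi,\hat\eta)$ be the induced map of the lifted angle, so that $|F-\theta|\le C$. The *type* of the step consists of the rounded coefficients and of $F(0;0,0)$ rounded to precision $\delta$. The latter fixes the lift. There are at most $\exp(C\log^3N)$ types, and steps of equal type satisfy $|F-\tilde F|\le C\delta$.

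We also have $\partial_\theta F\ge1/C$, and $\partial_{\hat\eta}F\ge1/C$ for a full step. To see the second bound, use the time $\kappa t$ and a unit initial vector. Then $\partial_{\hat\eta}F$ equals $\int_0^1u^2$ divided by the squared length of the final vector. The function $u$ is uniformly Lipschitz. It cannot be uniformly small, because its derivative would then stay close to $\pm1$.

*Step 2: brackets.* The angle at time $t$ results from $\lfloor\kappa t\rfloor$ full steps and one partial step. Suppose that $(A,t)$ and $(\tilde A,\tilde t)$ give the same sequence of types.

The discrepancy in each full step can be absorbed by shifting $\hat\eta$ by $C\delta$. The discrepancy in the partial step can be absorbed by shifting its initial angle by $C\delta$. That shift is in turn absorbed in the preceding full step, or in the initial angle $\theta_0$ if there is none. Induction and monotonicity give
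$$n^{\tilde A}(\tilde t;\hat\eta-C\delta,\theta_0-C\delta)\le n^A(t;\hat\eta,\theta_0)\le n^{\tilde A}(\tilde t;\hat\eta+C\delta,\theta_0+C\delta).$$

The outer functions are translates of one function bounded by $C\kappa H$. The integral of their difference over $|\hat\eta|\le1$, $|\theta_0|<\pi/2$ is therefore at most $C\kappa H\delta$. Given $\phi$, the density of $(\hat\eta,\theta_0)$ is at most $C\kappa^3$. So the bracket has expected width at most $CN^5\delta$.

Now label $f\in\mathcal F_H$ by the types of the full steps of $A$ and $A^\circ$, and by the following data for each term: its form, its number of steps, the type of its partial step, $c$ to precision $\delta$, and $\psi$ to precision $\delta^2$. This partitions $\mathcal F_H$ into at most $\exp(C\kappa H\log^3N)$ cells. On $|\eta|\le\kappa^2$, any two members of a cell differ by at most a function $\beta\ge0$ that depends only on the cell and has $P\beta\le N^{-10}$.

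*Step 3: concentration.* Let $S_1=\{|\eta|\le1\}$ and $S_\kappa=\{\kappa^2/4<|\eta|\le\kappa^2\}$, so that $P(S_\kappa)\le C\kappa^{-2}$. Subdivide the cells according to dyadic values of $M$ and of $\|f1_{S_\kappa}\|_2+N^{-10}$. Choose a representative of each piece, and truncate $\beta$ at twice the dyadic bound on $|f|$.

For a fixed $h$, Bernstein's inequality gives
$$|\mathbb Dh|\le C\big(\|h\|_2\sqrt{x/N}+x\sup|h|/N\big)$$
with probability at least $1-2e^{-x}$. Take $x=C'\kappa H\log^3N$ with $C'$ large. Apply the inequality on $S_\kappa$ to all representatives and all truncated widths, using $\|\beta\|_2^2\le CM\,P\beta$ for the latter. A union bound shows that, with probability tending to one,
$$|\mathbb D(f1_{S_\kappa})|\le C\big(\varepsilon_H\sqrt\kappa\,\|f1_{S_\kappa}\|_2+M\varepsilon_H^2\kappa\big)$$
for all $\kappa$, $M$ and $f$.

Sum over $\kappa\le\varepsilon_H^{-2/3}$, using $\|f1_{S_\kappa}\|_2\le\min(\|f\|_2,CM/\kappa)$. The sum is bounded by the right side of (B1). The remaining values of $\eta$ have probability at most $C\varepsilon_H^{4/3}$. By Chebyshev's inequality, their empirical frequency obeys the same bound with probability tending to one. They contribute at most $CM\varepsilon_H^{4/3}$. ∎

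### Static errors

Differentiating (4) gives $U_N'(\psi)=P_N[I_*'(\phi-\psi)\nu_\psi]$. By (3), the expectation of this expression is $\langle I_*'\,\Phi(\bar\eta+I_*)\rangle=0$. Hence
$$U_N'(\psi)=\mathbb D[I_*'(\phi-\psi)\,\nu_\psi].\tag{B2}$$

**Lemma B2.** *With probability tending to one, for all $c\in\mathcal H$ and all $\psi,\tilde\psi$,*
$$|\mathbb D[c\,\nu(\eta)]|+|\mathbb D[c\,\nu_\psi]|\lesssim N^{-1/2}\|c\|_\rho,\qquad |\mathbb D[c(\nu_\psi-\nu_{\tilde\psi})]|\lesssim N^{-1/2}\|c\|_\rho|\psi-\tilde\psi|^{1/5}.$$
*In particular, $U_N'$ has Hölder norm $\|U_N'\|_{C^{1/5}}\lesssim N^{-1/2}$. Moreover, $\tau_NU_N'$ converges in law to $W'$ in the supremum norm.*

*Proof.* Put $X_K=\mathbb D[e^{iK\phi}\nu(\eta)]$ and $Z_K(\psi)=\mathbb D[e^{iK\phi}(\nu_\psi-\nu(\eta))]$.

The summands of $Z_K$ are bounded, and $P|\nu_\psi-\nu_{\tilde\psi}|^2\le C|\psi-\tilde\psi|^{3/2}$. The increments of $Z_K$ thus have second moments at most $C|\psi-\tilde\psi|^{3/2}/N$. Kolmogorov's continuity criterion gives $\mathbb E\|Z_K\|_{C^{1/5}}\le CN^{-1/2}$, uniformly in $K$.

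With probability tending to one, no $\eta_j$ exceeds $N\sqrt{\log N}$. Setting $\nu(\eta)$ to zero above that level then changes each $X_K$ by $O(N^{-1/2})$. The truncated rate has second moment asymptotic to $(\Delta/\pi^3)\log N$, and is bounded by $o(\sqrt{N\log N})$.

The truncated $\tau_NX_K$ therefore have uniformly bounded second moments. By Lindeberg's theorem, for $K\ge1$ they converge jointly to independent circular complex Gaussians with mean square $\Delta/\pi^3$.

The Fourier coefficients of $c$ are at most $\|c\|_\rho e^{-\rho|K|}$. Markov's inequality, applied to $\sum_Ke^{-\rho|K|}(|X_K|+\|Z_K\|_{C^{1/5}})$ with truncated $X_K$, gives the stated bounds. Finally, (B2) reads
$$U_N'(\psi)=\sum_{K\ne0}iKJ_K\hat R_Ke^{-iK\psi}\,\big(X_K+Z_K(\psi)\big).$$
After multiplication by $\tau_N$, the $Z_K$ terms vanish in probability and the tail of the series is uniformly small in probability. The limit has the law of $W'$. ∎

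## Appendix C: Reduction to the circle of bump states

From now on $A$ is the input produced by the network, $n=n^A$, and
$$T=T_N,\qquad\varepsilon=\varepsilon_{2T}=\tilde O(N^{-0.249}).$$
We work on the event where Lemma B2 holds and Lemma B1 holds for $H=2T$ and $H=N^{0.257}$. Everything in Appendices C and D is deterministic on this event, and all times lie in $[0,2T]$.

By (A2) and these lemmas,
$$|\mathbb D[c\,(n(t+s)-n(t))]|\lesssim\varepsilon\|c\|_\rho,\qquad0\le s\le1.\tag{C1}$$
Let $(R,V)$ be the field that Lemma A associates with $A$. That lemma gives
$$A(x,t)=\int_0^t(J*R)(x,s)\,ds+E(x,t),\qquad E(x,t)=\mathbb D[J(x-\phi)\,n(t)].$$
Define the filtered error
$$q(t)=\int_{(0,t]}e^{-(t-s)}\,dE(s),\qquad\text{so that}\qquad dE=dq+q\,dt.\tag{C2}$$
Integration by parts on unit intervals and (C1) give $\|q(t)\|\lesssim\varepsilon$.

The jumps of $V$ and $q$ coincide, so $Y=(R,\tilde V)$, with $\tilde V=V-q$, is continuous in time. If $\mathcal N$ denotes the right side of (2), then
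$$\dot Y=\mathcal N(Y)+(2Rq,\ 2\tilde Vq+q+q^2).\tag{C3}$$

Let $Y_\psi=(R_*,V_*)(\cdot-\psi)$, and let $\mathcal L_\psi$ be the linearization of $\mathcal N$ at $Y_\psi$. Define
$$\ell_\psi(r,v)=\langle V_*'(\cdot-\psi)\,r+R_*'(\cdot-\psi)\,v\rangle.$$
Differentiating the stationary equations gives
$$(R_*V_*)'=0,\qquad2V_*V_*'-2\pi^2R_*R_*'+I_*'=0.$$
Since $J$ is even, these identities say that $\ell_\psi\mathcal L_\psi=0$. They also give $\ell_\psi(\partial_\psi Y_\psi)=-2\langle R_*'V_*'\rangle=-\gamma$.

Near the circle of bumps, the implicit function theorem gives a decomposition $Y=Y_{\psi(t)}+y(t)$ with $\ell_\psi(y)=0$. Initially $\psi=\psi_0$ and $y=0$. Put $m=\|y\|+\|q\|$. Differentiating the constraint and using $(R_*V_*)'=0$ in (C3), we find
$$\gamma\dot\psi=-\langle R_*'(\cdot-\psi)\,q\rangle+O(m^2),\qquad\dot y=\mathcal L_\psi y+O(\|y\|^2+\|q\|).\tag{C4}$$

By (S), there is $t_*$ such that $e^{t_*\mathcal L_\psi}$ has norm at most $1/4$ on $\ker\ell_\psi$, for every $\psi$. While $m$ is small, $\psi$ changes little in a time $t_*$. Freezing $\mathcal L_\psi$ on such an interval and applying Duhamel's formula gives
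$$\|y(t+t_*)\|\le\tfrac12\|y(t)\|+C\int_t^{t+t_*}\|q\|\,ds.$$
The same bound holds at intermediate times with $C$ in place of $\tfrac12$. Iteration yields, for some $\mu'>0$,
$$\|y(t)\|\le C\int_0^te^{-\mu'(t-s)}\|q(s)\|\,ds.\tag{C5}$$
The decomposition therefore persists on $[0,2T]$, with
$$m+|\dot\psi|\lesssim\varepsilon.\tag{C6}$$

We set $\psi_N=\psi$. Lemma A, (C1) and (C6) prove (5).

## Appendix D: Derivation of the equation of motion

### Single neurons near a bump

Consider a block $[t_0,t_0+L]$, and put $\bar\psi=\psi(t_0)$ and $b=\eta+I_*(\phi-\bar\psi)$. Suppose that
$$m+|\psi-\bar\psi|\le\sigma\tag{D1}$$
up to a time $t$ in the block, where $N^{-1}\le\sigma\le1$.

For a test neuron with any voltage at $t_0$, the variable $\tilde v=v-q$ has the same spikes as $v$. By (C2), it obeys
$$\dot{\tilde v}=\tilde v^2+b+2q\tilde v+O(\sigma).$$
With $\tilde v=\kappa\tan\theta$, this becomes
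$$\dot\theta=\kappa\sin^2\theta+(b/\kappa)\cos^2\theta+O(\sigma+\sigma/\kappa).$$

If $b\ge\sigma$, take $\kappa=\sqrt b$ to obtain
$$\dot\theta=\sqrt b+O(\sigma+\sigma/\sqrt b).\tag{D2}$$
If $b<\sigma$, take $\kappa=\sqrt\sigma$ to obtain $\dot\theta\le C\sqrt\sigma$. If $b<-C\sigma$ with $C$ large, $\tilde v$ cannot cross zero upward, and there is at most one spike. In all cases,
$$|n(t)-n(t_0)-(t-t_0)\nu(b)|\le1+CL\sigma\big(1+(|b|+\sigma)^{-1/2}\big).\tag{D3}$$
The right side has supremum at most $C(1+L\sqrt\sigma)$, and $L^2(P)$ norm $\tilde O(1+L\sigma)$.

### Time-averaged fluctuations

**Lemma D.** *For every interval $\mathcal I\subset[0,2T]$ of length at least $N^{1/16}$,*
$$\int_{\mathcal I}m\,dt\lesssim|\mathcal I|\,\varepsilon N^{-1/64}.$$

*Proof.* By (C5) and (C6), $\int_{\mathcal I}\|y\|\lesssim\varepsilon+\int_{\mathcal I}\|q\|$. It is therefore enough to bound the average of $\|q\|$ on a block of length $L=N^{1/16}$. On such a block, (C6) gives (D1) with $\sigma=N^{-0.18}$.

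*Step 1: duality.* Write $q(t)=e^{-(t-t_0)}q(t_0)+q_1(t)$. The first term contributes $\tilde O(\varepsilon/L)$ to the average. Choose measurable points $x(t)$ and signs $\varsigma(t)$ with $\|q_1(t)\|=\varsigma(t)q_1(x(t),t)$, and define
$$\chi(\phi,s)=\int_s^{t_0+L}e^{-(t-s)}\varsigma(t)\,J(x(t)-\phi)\,dt.$$
Both $\chi$ and $\partial_s\chi$ are bounded by $C$ in $\mathcal H$, and $\chi$ vanishes at $s=t_0+L$. Fubini's theorem and Lemma B2 give
$$\frac1L\int\|q_1\|\,dt=\mathbb Df+\tilde O(N^{-1/2}),\qquad f=\frac1L\int\chi(\phi,s)\,\big(dn(s)-\nu(b)\,ds\big),\tag{D4}$$
where the integrals run over the block. Since $|\nu(b)-\nu(\eta)|\le C$, (A2) and integration by parts on unit intervals give $|f|\le C$.

*Step 2: the $L^2$ norm of $f$.* If $b<L^{-2}$, (D3) shows that there are at most $C$ spikes in the block. Hence $|f|\le C/L$.

Suppose $b\ge L^{-2}$, which implies $b\ge\sigma$, and abbreviate $\nu=\nu(b)$. By (D2),
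$$n(s)-n(t_0)=\lfloor\alpha+\nu(s-t_0)+O(L^2\sigma)\rfloor-\lfloor\alpha\rfloor,$$
where $\alpha$ encodes the phase at $t_0$. Here $L^2\sigma=N^{-0.055}$ and $\nu L\ge1/\pi$. Dropping the error term changes the integer part by at most one, and only on a fraction $O(L^2\sigma)$ of the block.

Integrate by parts in (D4), and expand the fractional part as
$$\{x\}=\frac12-\sum_{k\ne0}\frac{e^{2\pi ikx}}{2\pi ik}.$$
This gives
$$|f|\le C\Big(L^2\sigma+\frac1L+\frac1L\sum_{k\ne0}\frac{|\hat\chi(\phi,k\nu)|}{|k|}\Big),\qquad\hat\chi(\phi,\omega)=\int\partial_s\chi(\phi,s)\,e^{2\pi i\omega s}\,ds.$$
This bound does not involve $\alpha$. It holds however the phases may have become correlated before $t_0$.

Given $\phi$, the rate $\nu$ has a bounded density on $(0,\infty)$. Plancherel's identity gives $\int|\hat\chi(\phi,k\nu)|^2d\nu\le CL/|k|$. Since $\sum|k|^{-3/2}$ converges,
$$\|f\|_2\le C(L^2\sigma+L^{-1/2})\le CN^{-1/32}.$$

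*Step 3: sampling.* Define $f^\sharp$ by replacing $\chi$ with a step function of $s$, sampled at mesh $N^{-1/3}$. It is a sum of $O(LN^{1/3})$ terms, so $f^\sharp\in\mathcal F_{2T}$.

The step function has bounded variation per unit time, so (A2) gives $|f^\sharp|\le C$. It also gives $|f-f^\sharp|\le CN^{-1/3}(1+\nu(\eta))$. Consequently,
$$(P_N+P)|f-f^\sharp|\le CN^{-1/3},\qquad\|f-f^\sharp\|_2\le CN^{-1/6}.$$
Lemma B1 now yields
$$|\mathbb Df|\lesssim\varepsilon N^{-1/64}+\varepsilon^{4/3}+N^{-1/3}\lesssim\varepsilon N^{-1/64}.$$
Together with (D4), this proves the lemma. ∎

### The force over a long block

Now take
$$L=N^{0.257},\qquad\sigma=N^{-0.24},\qquad\varepsilon_L=\tilde O(N^{-0.3715}).$$
Consider times $t$ in a block, up to the first time, if any, at which $|\psi-\bar\psi|=\sigma/2$. By (C6), condition (D1) holds up to such times.

Let $n^\circ$ be the count of a test neuron that is restarted at $t_0$ from its original voltage $v_0$. This is $n^{A^\circ}$ for the admissible input $A^\circ=A(t_0+\cdot)-A(t_0)$. Put $c=I_*'(\cdot-\bar\psi)$, and split
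$$c\,[n(t)-n(t_0)]=f_1+f_2+(t-t_0)\,c\,\nu_{\bar\psi},$$
where
$$f_1=c\,[n(t)-n(t_0)-n^\circ(t-t_0)],\qquad f_2=c\,[n^\circ(t-t_0)-(t-t_0)\nu_{\bar\psi}].$$

The function $f_1$ depends on the whole past, but it is bounded by $C$, because restarting changes a count by at most one. Since $f_1\in\mathcal F_{2T}$, we have $|\mathbb Df_1|\lesssim\varepsilon$.

The function $f_2$ depends only on the input during the block, so $f_2\in\mathcal F_L$. By (D3), $\sup|f_2|\le CL\sqrt\sigma$ and $\|f_2\|_2\lesssim L\sigma$. Therefore
$$|\mathbb Df_2|\lesssim L\big(\varepsilon_L\sigma^{3/4}+\sqrt\sigma\,\varepsilon_L^{4/3}\big)\lesssim N^{-0.29}.$$
With (B2), these bounds give
$$\mathbb D\big[c\,(n(t)-n(t_0))\big]=(t-t_0)\,U_N'(\bar\psi)+\tilde O(\varepsilon).\tag{D5}$$

Since $J$ is even, the left side of (D5) equals $\langle R_*'(\cdot-\bar\psi)(E(t)-E(t_0))\rangle$. By (C2), this is
$$\int_{t_0}^t\langle R_*'(\cdot-\bar\psi)\,q\rangle\,ds+\tilde O(\varepsilon).$$

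Now integrate the first equation in (C4). The quadratic term, and the replacement of $\psi$ by $\bar\psi$, each cost at most $C\sigma\int m$. Lemma D, applied to the whole block, bounds this by
$$\tilde O(\sigma L\varepsilon N^{-1/64})=\tilde O(N^{-0.2476}).$$
We conclude that
$$\gamma(\psi(t)-\bar\psi)=-(t-t_0)\,U_N'(\bar\psi)+\tilde O(N^{-0.2476}).\tag{D6}$$

By Lemma B2, the right side is $\tilde O(N^{-0.243})=o(\sigma)$. Hence $|\psi-\bar\psi|$ never reaches $\sigma/2$, and (D6) holds throughout the block.

Replacing $(t-t_0)U_N'(\bar\psi)$ by $\int_{t_0}^tU_N'(\psi(s))\,ds$ costs $\tilde O(LN^{-1/2}\sigma^{1/5})=\tilde O(N^{-0.291})$, again by Lemma B2. The interval $[0,T]$ is covered by $O(N^{0.245})$ blocks. Summing over them gives a total error $\tilde O(N^{-0.0026})$. This proves (6) and completes the proof of Theorem 1. ∎

## Appendix E: Scaling limit and pinning

The random function $W$ is almost surely analytic. Each $W'(\psi)$ is Gaussian with variance $(\Delta/\pi^3)\langle I_*'^2\rangle>0$, so $W'(\psi_0)\ne0$ almost surely.

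Bulinskaya's lemma [18] states that a $C^1$ process on a compact interval, with uniformly bounded one-point densities, almost surely has no point where both it and its derivative vanish. Applied to $W'$, it shows that all critical points of $W$ are nondegenerate. The solution of (8) is thus strictly monotone, and converges to the first critical point in the direction of descent. This point is a nondegenerate minimum $\Psi_\infty$.

Put $\psi_N\equiv\psi_0$ outside the event of Theorem 1. By Lemma B2 and the Skorokhod representation theorem, we may assume that $\tau_NU_N'\to W'$ uniformly, almost surely. On the event of Theorem 1, (6) reads
$$\psi_N(\tau_Ns)=\psi_0-\frac1\gamma\int_0^s\tau_NU_N'(\psi_N(\tau_Ns'))\,ds'+O(N^{-0.002}).$$
Since $W'$ is Lipschitz and $T_N/\tau_N\to\infty$, Gronwall's inequality proves part (i) of Theorem 2.

For part (ii), fix a realization of $W$. Take $d>0$ so small that $W'(\psi)$ has the sign of $\psi-\Psi_\infty$ for $0<|\psi-\Psi_\infty|\le2d$. For large $N$, the function $U_N'$ has that same sign for $d\le|\psi-\Psi_\infty|\le2d$. By part (i), there is $s_0$ such that $|\psi_N(\tau_Ns_0)-\Psi_\infty|<d$ for large $N$.

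Suppose that $\psi_N$ later reaches $\Psi_\infty+2d$ before time $T_N$. It must then cross $[\Psi_\infty+d,\Psi_\infty+2d]$ upward during some time interval, staying inside that set. On this interval $U_N'(\psi_N)>0$. Subtracting (6) at its two endpoints gives $d\le2N^{-0.002}$, which is false for large $N$. The same argument applies on the left.

Hence $|\psi_N-\Psi_\infty|<2d$ on $[\tau_Ns_0,T_N]$. Since $d$ is arbitrarily small, part (ii) follows. ∎

## Appendix F: Linear stability of bumps for the cosine kernel

For $J=2J_1\cos\phi$, look for $I_*=I_1\cos\phi$ with $I_1>0$. Equation (3) becomes
$$I_1=2J_1Q(I_1),\qquad Q(x)=\langle\cos\phi\ \Phi(\bar\eta+x\cos\phi)\rangle.$$
The analytic function $Q(x)/x$ tends to $\Phi'(\bar\eta)/2$ at zero and to $0$ at infinity. A positive root therefore exists for $J_1>1/\Phi'(\bar\eta)$. The function has only countably many critical values. If $1/(2J_1)$ is not one of them, the smallest positive root satisfies $2J_1Q'(I_1)<1$.

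The linearization is a rank-two perturbation of a multiplication operator whose spectrum is the range of $2V_*\pm2\pi iR_*$. By the Weinstein–Aronszajn formula [19], its spectrum in $\operatorname{Re}\lambda>2\max V_*$ consists of the zeros of $D_cD_s$, with their multiplicities. Here
$$D_c=1-2J_1\langle\Gamma\cos^2\phi\rangle,\qquad D_s=1-2J_1\langle\Gamma\sin^2\phi\rangle,\qquad\Gamma=\frac{2R_*}{(\lambda-2V_*)^2+4\pi^2R_*^2}.$$

Since $V_*<0$, for nonreal $\lambda$ with $\operatorname{Re}\lambda\ge0$ the imaginary part of $\Gamma$ is nonzero and has the same sign at every $\phi$. So there are no such zeros.

For real $\lambda\ge0$ we have $\partial_\lambda\Gamma<0$, so $D_c$ and $D_s$ have positive derivatives. At $\lambda=0$ we have $\Gamma=\Phi'(\bar\eta+I_*)$. Thus $D_c(0)=1-2J_1Q'(I_1)>0$, and integration by parts gives $D_s(0)=1-2J_1Q(I_1)/I_1=0$.

The only zero in the closed right half-plane is therefore a simple zero at the origin. The spectrum is bounded and the zeros are isolated, so only finitely many lie in $\operatorname{Re}\lambda\ge\max V_*$. This proves (S) and Proposition 3. ∎
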